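\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{prior}{Prior Work}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E_\sigma}
\newcommand{\cU}{\mathcal U_\sigma}
\newcommand{\bM}{\mathbf M}
\newcommand{\one}{\mathbf 1}
\newcommand{\brho}{\overline\rho}
\DeclareMathOperator{\Sp}{Span}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Hom}{Hom}

\title{A Short Proof of Universality for Deep Equivariant Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
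An equivariant network can only approximate functions that respect the separation relation of each of its output entries. Pacini, Petrache, Lepri, Trivedi and Walters showed that, given enough depth or a point-wise readout, every continuous equivariant function of this kind is approximable. We give a short proof of their invariant and equivariant theorems, for all finite groups, all permutation representations and all continuous non-polynomial activations. We regard a network as a scalar function of an input and an output index, and apply a single density lemma. The lemma is proved from scratch: differentiating the activation produces products, and a softmax average recovers the target. Neither the Stone--Weierstrass theorem nor the classical universal approximation theorem is assumed. A dimension count then makes the depth threshold explicit: if the output has $n$ entries, $2n$ repetitions of the last layer suffice.
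\end{abstract}

\section{Introduction}

Equivariant networks build the symmetries of a task into each layer \citep{cohen2016}. This restricts the layers, and one would like to know which symmetric functions remain approximable. There is one evident obstruction. If all networks of an architecture agree on two inputs, then so do their limits. An architecture for which this is the only obstruction is called \emph{separation-constrained universal}.

\citet{pacini2026} proved that a fully connected readout gives any invariant architecture this property. For equivariant architectures they introduced \emph{entry-wise separation}, which records the obstruction at each output entry. Their main theorem says that a network is universal in this sense as soon as repeating its last layer no longer changes entry-wise separation.

Their proof has several stages. It imports a theorem saying that width does not affect separation, and extracts a countable separating family of networks with rational weights. It then embeds a quotient of the input set in an infinite product, applies the Stone--Weierstrass theorem there, and applies the universal approximation theorem to the readout. For equivariant outputs, it splits the index set into orbits, passes to networks invariant under stabilizers, and rebuilds the output from coset representatives.

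None of these stages is needed. The networks of a given architecture, with all widths allowed, form a vector space $E$ of scalar functions of the pair (input, output index). A point-wise readout forms linear combinations of the functions $\sigma(u)$ with $u\in E$, and the closure of these combinations can be computed directly. The group enters this computation only through the three-line proof of Proposition~\ref{prop:pairs}.

Our contributions are the following.
\begin{itemize}
\item We prove a density lemma (Lemma~\ref{lem:density}) using only calculus and compactness. The invariant theorem (Theorem~\ref{th:inv}) is an immediate consequence.
\item We obtain both equivariant theorems (Theorems~\ref{th:deep} and~\ref{th:readout}) from one application of the same lemma, which treats all output entries and all orbits together.
\item We replace the unspecified depth threshold by twice the output dimension (Corollary~\ref{cor:depth}). This has the right order of growth.
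\end{itemize}
Theorems 1--3 and Corollary 1 are numbered as in \citet{pacini2026}. Our proofs do not rely on any cited result.

\section{Related Work}
\label{sec:related}

Universality without separation constraints is known for networks with high-order tensor or regular hidden representations \citep{maron2019,keriven2019,ravanbakhsh2020}. For graph networks of limited separation power, \citet{azizian2021} and \citet{geerts2022} describe the approximable functions by combining a generalized Stone--Weierstrass theorem \citep{timofte2005} with a universal readout. Apart from \citet{pacini2026}, these are the closest results to the theorems below. For general finite groups, \citet{pacini2025a} show that separation stabilizes with depth, and \citet{pacini2025b} show that separation alone does not determine what a shallow network approximates.

On the analytic side, \citet{ismailov2024} and \citet{bilokopytov2025} extend the theorem of \citet{leshno1993} to topological vector spaces. The concise argument of \citet[Theorem~2.4]{bilokopytov2025} first approximates the exponential by the one-variable universal approximation theorem, and then applies Stone--Weierstrass to an algebra of exponentials. A proof assembled from these works and the preceding ones would thus still rest on two approximation theorems. The two steps of Lemma~\ref{lem:density} take the place of both theorems and of the reductions to them.

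The devices we combine have earlier sources. Treating the output index as an extra input is the idea of \citet{maehara2019}, also used by \citet{azizian2021}. Smoothing the activation and differentiating in the weights is the method of \citet{leshno1993}; mixed derivatives are used in this way by \citet{mhaskar1996}. Our softmax average is a normalized kernel average in the style of \citet{shepard1968}, and it plays the role of the partition of unity in elementary proofs of Stone--Weierstrass (compare \citealp{brosowski1981}). From \citet{pacini2026} we keep the parallel composition of networks and the final sandwich that derives Theorem~\ref{th:deep} from Theorem~\ref{th:readout}. The depth bound adapts the usual termination argument for color refinement to the twin networks of \citet{pacini2025a}.

\section{Preliminaries}

The setting is that of \citet{pacini2026}. Throughout, $\sigma:\R\to\R$ is continuous and not a polynomial. It acts on vectors entry by entry, and we write $\sigma(u)$ for $\sigma\circ u$.

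\subsection{Groups and Equivariance}

Let $G$ be a finite group. An action of $G$ on a nonempty finite set $X$ gives the \emph{permutation representation} $\R^X$, with $(ga)_{gx}=a_x$. For $Y\subseteq X$, let $\one_Y\in\R^X$ be the indicator of $Y$.

Let $V$ be another permutation representation. We identify a map $f:V\to\R^X$ with the scalar function $f(v,x):=f(v)_x$ on $V\times X$. Equivariance, that is $f(gv)=gf(v)$, then reads
\begin{equation}\label{eq:equiv}
f(gv,gx)=f(v,x)\qquad\text{for all } g\in G,\ v\in V,\ x\in X.
\end{equation}
We write $\Hom_G(V,\R^X)$ for the linear equivariant maps and $\cC_G(V,\R^X)$ for the continuous ones.

\subsection{Layer Spaces and Equivariant Neural Networks}

\begin{definition}[Layer Spaces]\label{def:layer}
Each linear subspace $H\subseteq\Hom_G(V,\R^X)$ determines a \emph{layer space} from $V$ to $\R^X$,
\[
M=\bigl\{\,v\mapsto Av+b \;\bigm|\; A\in H,\ b\in\Sp\{\one_Y : Y\text{ is a $G$-orbit in }X\}\,\bigr\}.
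\]
\end{definition}

\begin{example}
Taking $V=\R^X$ and $H=\R\id$ gives the space $C$ of convolutions of width $1$. When $X$ is a point, $C$ is the space $L$ of affine maps $\R\to\R$. We write $I$ for any layer space with values in the trivial representation $\R$.
\end{example}

\begin{definition}[Neural Networks]
For a layer space $M$, let $M^{k\times h}$ consist of the maps from $k$ channels to $h$ channels of the form
\[
(a_j)_{j\le k}\mapsto\Bigl(\sum_{j\le k}\phi_{ij}(a_j)\Bigr)_{i\le h},\qquad \phi_{ij}\in M.
\]
An \emph{architecture} from $V=V_0$ to $V_r=\R^X$ is a sequence $\bM=(M_1,\dots,M_r)$, $r\ge1$, where $M_i$ is a layer space from $V_{i-1}$ to $V_i$. We denote by $\cE(\bM)$ the set of all networks
\[
\Phi_r\circ\sigma\circ\cdots\circ\sigma\circ\Phi_1,\qquad \Phi_i\in M_i^{h_{i-1}\times h_i},
\]
with $h_0=h_r=1$ and arbitrary hidden widths $h_1,\dots,h_{r-1}$.
\end{definition}

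We have $\cE(M_1)=M_1$, and appending a layer space $N$ gives
\begin{equation}\label{eq:rec}
\cE(\bM,N)=\Bigl\{\,\sum_{j=1}^h\phi_j\circ\sigma(u_j)\;\Bigm|\; h\ge1,\ \phi_j\in N,\ u_j\in\cE(\bM)\Bigr\}.
\end{equation}
Indeed, each channel entering the last activation is a network in $\cE(\bM)$. Conversely, any $u_1,\dots,u_h\in\cE(\bM)$ can be computed side by side: stack their first layers and arrange their later layers block-diagonally, which is allowed because $0\in M_i$.

It follows that \emph{$\cE(\bM)$ is a vector space of continuous equivariant maps, and it contains the constant map $\one_Y$ for every orbit $Y\subseteq X$}. In particular, as a space of functions on $V\times X$, it contains the constants.

\subsection{Universality Classes and Separation}

\begin{definition}[Universality Classes and Separation]
The \emph{universality class} $\cU(\bM)$ is the closure of $\cE(\bM)$ under uniform convergence on compact sets. For a family $E$ of functions on a space $Z$ and a relation $\rho$ on $Z$, put
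\begin{align*}
\rho(E)&=\{(z,z')\mid u(z)=u(z')\text{ for all }u\in E\},\\
\cC_\rho(Z)&=\{f\in\cC(Z,\R)\mid f(z)=f(z')\text{ for all }(z,z')\in\rho\}.
\end{align*}
\end{definition}

Equalities of values pass to limits. Hence $\cC_\rho(Z)$ is closed, and a family has the same separation relation as its closure.

\begin{prior}
The following results, stated in this notation, are given for orientation only.
\begin{enumerate}
\item \citet{leshno1993} prove $\cU(L,L)=\cC(\R,\R)$ and its multivariate version.
\item \citet{azizian2021} show that a family of invariant maps that is stable under concatenation, followed by multilayer perceptrons, is dense in the corresponding space $\cC_\rho$. \citet[Theorem~6.1]{geerts2022} give a similar statement for functions of a graph and a tuple of its vertices.
\item \citet{pacini2025b} show that, for $S_n$ acting on $\R^n$, the class $\cU(C,I)$ can be strictly smaller than the corresponding space $\cC_\rho$. So the readout in Theorem~\ref{th:inv} cannot be dropped.
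\end{enumerate}
\end{prior}

\section{Separation-constrained Universality for Invariant Networks}

\begin{theorem}\label{th:inv}
Let $(M_1,\dots,M_d,I)$ be an architecture from $V$ to $\R$, and let $\rho=\rho(\cU(M_1,\dots,M_d,I))$. Then
\[
\cU(M_1,\dots,M_d,I,L)=\cC_\rho(V).
\]
\end{theorem}

All the analysis needed for this theorem and for the equivariant ones is in the following lemma.

\begin{lemma}\label{lem:density}
Let $Z$ be a nonempty compact space and $E\subseteq\cC(Z,\R)$ a vector space containing the constants. Then every $f\in\cC_{\rho(E)}(Z)$ lies in the uniform closure $S$ of $\Sp\{\sigma(u):u\in E\}$.
\end{lemma}

\begin{proof}
\emph{Step 1: $S$ contains all products of elements of $E$.}
Let $\tau=\sigma*\varphi$ with $\varphi$ smooth and compactly supported, so that $\tau$ is smooth. We claim that
\begin{equation}\label{eq:prod}
u_1\cdots u_k\,\tau^{(k)}(u)\in S\qquad\text{for all }k\ge0\text{ and }u,u_1,\dots,u_k\in E.
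\end{equation}
For $k=0$, the Riemann sums of $\tau(u)=\int\sigma(u-t)\varphi(t)\,dt$ lie in $S$ and converge uniformly. To pass from $k$ to $k+1$, replace $u$ by $u+tu_{k+1}$ and differentiate at $t=0$. The difference quotients lie in $S$, and they converge uniformly because $\tau$ is smooth and elements of $E$ are bounded.

Suppose that $u_1\cdots u_k\notin S$. Taking $u$ constant in \eqref{eq:prod} forces $\tau^{(k)}\equiv0$, for every $\varphi$. Letting $\varphi$ run through an approximate identity, we see that $\sigma$ is a pointwise limit of polynomials of degree less than $k$. By Lagrange interpolation at $k$ fixed nodes, $\sigma$ is then a polynomial, a contradiction. So $S$ contains the closed algebra $\mathcal A$ generated by $E$.

\emph{Step 2: $f$ is a limit of softmax averages that lie in $\mathcal A$.}
Fix $\varepsilon>0$. The set $B=\{(z,z'):|f(z)-f(z')|\ge\varepsilon\}$ is compact, and each of its pairs is separated by some element of $E$. By rescaling and passing to a finite subcover, we find $u_1,\dots,u_\ell\in E$ such that
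\[
q(z,z'):=\sum_{i=1}^\ell\bigl(u_i(z)-u_i(z')\bigr)^2>2\qquad\text{on }B.
\]
Since $q(z,z)=0$, finitely many open sets $\{z:q(z,z_j)<1\}$, $j=1,\dots,m$, cover $Z$. For $n\ge1$ put
\[
p_j=e^{-nq(\cdot,z_j)},\qquad s=\sum_{j=1}^m p_j,\qquad f_n=\sum_{j=1}^m f(z_j)\,\frac{p_j}{s}.
\]
The exponential series shows that $p_j\in\mathcal A$. As $e^{-n}\le s\le m$, the geometric series $1/s=m^{-1}\sum_{i\ge0}(1-s/m)^i$ converges uniformly, so $f_n\in\mathcal A$. The weights $p_j(z)/s(z)$ are positive and sum to $1$, and those with $(z,z_j)\in B$ are at most $e^{-2n}/e^{-n}$. Therefore, for all $z\in Z$,
\[
|f(z)-f_n(z)|\le\sum_{j=1}^m|f(z)-f(z_j)|\,\frac{p_j(z)}{s(z)}\le\varepsilon+2m\|f\|_\infty e^{-n}.
\]
Letting $n\to\infty$ and then $\varepsilon\to0$ gives $f\in\mathcal A\subseteq S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:inv}]
Let $E=\cE(M_1,\dots,M_d,I)$, so that $\rho=\rho(E)$. By \eqref{eq:rec}, the space $\cE(M_1,\dots,M_d,I,L)$ is spanned by the constants and the functions $\sigma(u)$ with $u\in E$. It is therefore contained in the closed set $\cC_\rho(V)$. It is dense there by Lemma~\ref{lem:density}, applied on each compact subset of $V$.
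\end{proof}

\section{Universality of Equivariant Networks}

We now apply Lemma~\ref{lem:density} on $V\times X$. Section~\ref{sec:entry} checks its hypothesis, and Section~\ref{sec:main} derives the theorems.

\subsection{Entry-wise Separation}
\label{sec:entry}

\begin{definition}[Entry-wise Separation]\label{def:entry}
For a family $E$ of maps $V\to\R^X$, let $\brho(E)=(\rho_x)_{x\in X}$, where
\[
\rho_x=\{(v,w)\mid u(v,x)=u(w,x)\text{ for all }u\in E\}.
\]
For $\brho=\brho(E)$, the target class is the closed vector space
\[
\cC_{\brho}(V,\R^X)=\{f\in\cC_G(V,\R^X)\mid f(v,x)=f(w,x)\text{ for all }x\in X,\ (v,w)\in\rho_x\}.
\]
We abbreviate $\brho(\bM):=\brho(\cE(\bM))=\brho(\cU(\bM))$.
\end{definition}

\begin{remark}
The formula for $\cC_{\brho}$ displayed by \citet{pacini2026} does not mention equivariance, but their proofs work inside $\cC_G(V,\R^X)$. This reading is forced: the constant map $\one_{\{x\}}$ respects every relation, yet it is not a limit of equivariant maps unless $G$ fixes $x$.
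\end{remark}

Directly from the definitions, every architecture satisfies
\begin{equation}\label{eq:nec}
\cU(\bM)\subseteq\cC_{\brho(\bM)}(V,\R^X).
\end{equation}
Entry-wise separation compares two inputs at the same index. The next proposition shows that it also controls comparisons between different indices.

\begin{prop}\label{prop:pairs}
Let $f\in\cC_{\brho(\bM)}(V,\R^X)$. If $u(v,x)=u(w,y)$ for all $u\in\cE(\bM)$, then $f(v,x)=f(w,y)$.
\end{prop}

\begin{proof}
Taking $u=\one_{Gy}$ shows that $x=gy$ for some $g\in G$. By \eqref{eq:equiv}, $u(v,x)=u(w,y)=u(gw,x)$ for all $u\in\cE(\bM)$, so $(v,gw)\in\rho_x$. Hence $f(v,x)=f(gw,x)=f(w,y)$.
\end{proof}

\subsection{Entry-wise Separation Constrained Universality}
\label{sec:main}

Let $\bM$ be any architecture from $V$ to $\R^X$. We write $(\bM,M^d)$ for $\bM$ followed by $d\ge0$ copies of a layer space $M$. The main theorem is the following.

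\begin{theorem}\label{th:deep}
Let $M$ be a layer space from $\R^X$ to $\R^X$ with $\id\in M$. If $\brho:=\brho(\bM,M^d)=\brho(\bM,M^{d+1})$, then
\[
\cU(\bM,M^{d+1})=\cC_{\brho}(V,\R^X).
\]
\end{theorem}

Its hypothesis holds for all $d\ge2|X|-1$, as we show in Appendix~\ref{app:depth}. This gives an explicit threshold.

\begin{corollary}\label{cor:depth}
With $M$ as above, let $\brho=\brho(\bM,M^{2|X|-1})$. For every $d\ge2|X|$ we have $\brho(\bM,M^d)=\brho$ and $\cU(\bM,M^d)=\cC_{\brho}(V,\R^X)$.
\end{corollary}

With a convolutional readout of width $1$, no condition on depth is required.

\begin{theorem}\label{th:readout}
We have $\brho(\bM,C)=\brho(\bM)$. Writing $\brho$ for this common value,
\[
\cU(\bM,C)=\cC_{\brho}(V,\R^X).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:readout}]
Let $E=\cE(\bM)$ and $\brho=\brho(\bM)$. By \eqref{eq:rec}, $\cE(\bM,C)$ is spanned by the orbit indicators and the maps $\sigma(u)$ with $u\in E$. These lie in $\cC_{\brho}$, so $\cU(\bM,C)\subseteq\cC_{\brho}$.

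Conversely, let $f\in\cC_{\brho}$ and let $K\subseteq V$ be compact and nonempty. By Proposition~\ref{prop:pairs}, Lemma~\ref{lem:density} applies to the restrictions of $E$ and $f$ to $Z=K\times X$. So $f$ is a uniform limit on $K$ of elements of $\cE(\bM,C)$. This proves $\cU(\bM,C)=\cC_{\brho}$.

Finally, $\cC_{\brho}$ contains $E$ and respects each $\rho_x$, so its entry-wise separation is exactly $\brho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:deep}]
Since $\id\in M$, we have $C\subseteq M$. Theorem~\ref{th:readout} for the architecture $(\bM,M^d)$ and inclusion \eqref{eq:nec} for $(\bM,M^{d+1})$ give
\[
\cC_{\brho}=\cU(\bM,M^d,C)\subseteq\cU(\bM,M^{d+1})\subseteq\cC_{\brho}.\qedhere
\]
\end{proof}

\begin{remark}
Working on $V\times X$ also settles a point that the orbit-by-orbit reduction of \citet{pacini2026} leaves implicit. The readout shares its weights between orbits, so universality of each entry does not by itself give universality of the whole output.

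For example, let $G$ be trivial and $V=\R^X=\R^2$. Follow the layers $v\mapsto av+(b,b)$, which have a single bias for both orbits, by $C$. Entry $x$ can then approximate any continuous function of $v_x$. However, the difference of the two entries is constant along the diagonal $v_1=v_2$, so $v\mapsto(v_1,0)$ is not approximable. Definition~\ref{def:layer} excludes this by giving each orbit its own bias, and the first sentence of the proof of Proposition~\ref{prop:pairs} is where we use it.
\end{remark}

\section{Limitations}

We work in the setting of the original theorems: finite groups, permutation representations and point-wise activations. The proof uses compactness and gives no bound on width. The threshold $2|X|$ has the right order by Example~\ref{ex:cycle}, but we do not claim that the factor $2$ is optimal.

\section{Conclusions}

The universality theorems of \citet{pacini2026} follow from two elementary facts. First, if a vector space of continuous functions contains the constants, then one non-polynomial activation applied to it spans a dense subset of the functions that respect its separation relation. Second, for an equivariant target, entry-wise separation already controls separation of input--index pairs. Depth is needed only to reach a layer that adds no separation and can therefore serve as a readout, and this happens within $2|X|$ repetitions.

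\appendix

\section{The Depth Threshold}
\label{app:depth}

Theorems~\ref{th:inv}--\ref{th:readout} do not depend on this appendix.

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
Fix $v,w\in V$ and consider the linear subspaces
\[
W_d=\{(u(v),u(w))\mid u\in\cE(\bM,M^d)\}\subseteq\R^X\times\R^X.
\]
By \eqref{eq:nec}, Theorem~\ref{th:readout} and $C\subseteq M$,
\begin{equation}\label{eq:mono}
\cU(\bM,M^d)\subseteq\cU(\bM,M^d,C)\subseteq\cU(\bM,M^{d+1}).
\end{equation}
Since $W_{d+1}$ is finite-dimensional, hence closed, this gives $W_d\subseteq W_{d+1}$. By \eqref{eq:rec},
\[
W_{d+1}=\Sp\bigl\{\bigl(\phi(\sigma(a)),\phi(\sigma(b))\bigr)\bigm|(a,b)\in W_d,\ \phi\in M\bigr\}.
\]
This rule does not depend on $d$, so the chain is constant from its first equality onward. We have $\dim W_0\ge1$ and $\dim W_d\le2|X|$. Thus $W_d$ is the same for all $d\ge2|X|-1$.

The pair $(v,w)$ belongs to the $x$-th relation of $\brho(\bM,M^d)$ exactly when $a_x=b_x$ for all $(a,b)\in W_d$. As $v$ and $w$ were arbitrary, $\brho(\bM,M^d)=\brho$ for all $d\ge2|X|-1$. Now apply Theorem~\ref{th:deep}.
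\end{proof}

\begin{example}[Linear Depth Can Be Necessary]\label{ex:cycle}
Let $G=X=\mathbb Z_n$ and $V=\R^X$, and let $T$ be the shift $(Ta)_x=a_{x+1}$. Take $\bM=(C)$, and let $M$ be the layer space with linear part $\Sp\{\id,T\}$.

We claim that $T^d\in\cU(C,M^d)$. This is clear for $d=0$. If it holds for $d$, then $T^d\in\cU(C,M^d,C)$ by \eqref{eq:mono}. Since $T\circ\phi\in M$ for every $\phi\in C$, it follows that $T^{d+1}\in\cU(C,M^{d+1})$.

On the other hand, entry $x$ of a map in $\cU(C,M^d)$ depends only on $v_x,\dots,v_{x+d}$. Hence $T^{d+1}\notin\cU(C,M^d)$ for $d<n-1$, and the universality classes grow strictly up to $d=|X|-1$.
\end{example}

\end{document}
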